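# Selecting a nearly i.i.d. sample from categorical groups missing at random, with an application to group feature screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Group feature screening with missing covariates reduces the missingness of a group to one indicator of whether the group is complete. We ask whether some of the complete rows can be selected so that they form an i.i.d. sample from the full-data law. The data are categorical and missing at random, with arbitrary patterns. The mechanism is unknown, apart from a lower bound $\pi_0$ on the probability that any given row is complete. We give two selection rules based on a queue of incomplete rows, and neither estimates the mechanism. Under the first, at every sample size, each event is at most a constant times as likely as under completely random deletion of rows. The constant is exponential in the size of the table, which cannot be avoided in general. The second rule also requires every possible incomplete record to describe a set of probability at least $\mu$. For $K$ cells, fixed $\pi_0$ and $n\mu\gg\log^2(Kn)$, it returns $(1-o(1))\pi_0n$ rows whose joint law is $o(1)$ from i.i.d. in total variation. This yield is optimal, and the order $1/\mu$ of the required sample size is optimal up to logarithmic factors. Error bounds for marginal group screening therefore transfer from complete data to data missing at random.

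**Keywords:** group feature screening; missing at random; nonmonotone missingness; product-form queue; sure screening property

**Mathematics Subject Classification:** 62D10, 62H17, 62B15, 60K25

## 1. Introduction

Most guarantees for high-dimensional data are proved for complete, independent rows, whereas real data have gaps. The usual remedy is to redesign each method for missing data and prove its guarantee again. A single operation that repaired the sample for all methods would be preferable.

J. Fan and J. Lv [2] introduced sure independence screening. D. Huang et al. [3] and L. Ni et al. [4] developed Pearson chi-square versions for categorical data, and L. Ni et al. [5] allowed covariates to be missing at random (MAR). H. He, M. Li and G. Deng [1] extended this work to groups. They define an indicator $\delta^*$ that equals 1 when the whole group is observed, and they reweight these rows within strata of fully observed variables. Their identity (2.4) requires $\delta^*$ to be independent of the group within each stratum. MAR in the sense of D. B. Rubin [6] is more general, since one entry may be missing because of another observed entry of the same group.

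This suggests the following question. *Under general MAR, can one select among the rows with $\delta^*=1$, using only the observed data, so that the selected rows are i.i.d. from the full-data law? How many rows can be kept?*

If the probability of being complete were known, rejection sampling would answer the question. For nonmonotone MAR, B. Sun and E. J. Tchetgen Tchetgen [7] estimate this probability in parametric models. Recent work [8,9] obtains nonparametric rates for estimating the full-data law. These results do not provide an i.i.d. sample. The closest work is that of N. Thams et al. [10], who resample from a shifted distribution and apply an arbitrary test. With known or sufficiently well estimated weights, their resampling guarantee covers $o(\sqrt n)$ rows. Their rejection sampler uses known weights. To our knowledge, no earlier method keeps a fixed fraction of the rows under an unknown nonmonotone mechanism while controlling their joint law.

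We answer the question for finite tables, given a known positive lower bound on the probability of being complete. First, we construct a queue whose output in equilibrium is exactly missing completely at random (MCAR). Second, we start the queue empty and bound its output by a constant multiple of the MCAR law. Third, when the possible incomplete records describe sets that are not too rare, we obtain the MCAR law in total variation after a short warm-up. Finally, we prove lower bounds for the constant and for the warm-up.

Several tools are borrowed. The equilibrium calculation follows the output theorem of P. J. Burke [11], quasi-reversibility [12], and product forms for queues with deletion signals [13–15]. Our first rule uses the balanced fairness recursion of T. Bonald and A. Proutière [16]. Producing an acceptance probability without knowing it is the idea of a Bernoulli factory [17]. The warm-up analysis uses an entropy inequality of L. Wu [18], and the lower bounds use moment matching as in [19,20]. What is new is that MAR solves the traffic equations of such a queue, together with the resulting finite-sample theorems.

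Section 2 gives the rules and the theorems. Section 3 works through an example, Section 4 treats screening, and Section 5 concludes. The proofs are in the Supplementary.

## 2. Theory and method

### 2.1. Symbol and definition

Fix one group $V$. The full row $X$ consists of the response $Y$, the group $V$, and any fully observed covariates on which the missingness depends. It takes values in a set $\mathcal X$ of size $K$, with unknown probabilities $p_x$. The $n$ rows, together with their missingness patterns, are i.i.d.

We identify an incomplete record with the set $S\subseteq\mathcal X$ of rows compatible with it, and write $p(S)=\sum_{x\in S}p_x$. MAR means that

$$P(\text{the record is }S\mid X=x)=g_S\qquad\text{for all }x\in S,$$

where the numbers $g_S$ are unknown. Hence

$$\pi_x:=P(\delta^*=1\mid X=x)=1-\sum_{S\ni x}g_S. \tag{2.1}$$

Let $F$ be the number of records with $g_S>0$. In the model of [1], the sets $S$ may be taken to be disjoint strata. Here they may overlap arbitrarily.

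A *selection rule* outputs $Z_i=X_i$ if it keeps row $i$, which must be complete, and $Z_i=*$ otherwise. Our target is the MCAR law

$$Q_a(x)=ap_x\quad(x\in\mathcal X),\qquad Q_a(*)=1-a.$$

Under $Q_a^{\otimes n}$ the number of kept rows is binomial, and given this number they are i.i.d. from $p$.

### 2.2. The pool of incomplete records

The rule maintains a pool $m=(m_S)$, where $m_S$ counts copies of the record $S$. Let $e_S$ denote a unit vector and let $|m|=\sum_Sm_S$. Take a positive function $h$ on pools, extended by zero to vectors with a negative coordinate, and set

$$w_S(m)=\frac{h(m-e_S)}{h(m)},\qquad W_x(m)=\sum_{S\ni x}w_S(m).$$

We use only pools with $W_x(m)\le1-a$ for all $x$. The pool starts empty, and the rows are read in order.

**Step 1:** An incomplete row is added to the pool and is not kept.

**Step 2:** For a complete row with value $x$, make one of the following random choices.

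- With probability $w_S(m)$, for each $S\ni x$, remove one copy of $S$ and repeat Step 2 with the new pool.
- With probability $a$, keep the row and stop.
- With probability $1-a-W_x(m)$, discard the row and stop.

In equilibrium, each pass through Step 2 removes a record with probability $1-\pi_x$. The row is therefore kept with probability $a\sum_{j\ge0}(1-\pi_x)^j=a/\pi_x$, which is the inverse probability weight. Lemma 1 shows that the outputs in equilibrium are also independent.

### 2.3. Two selection rules

**Rule A.** Put $h(0)=1$ and, for $m\ne0$,

$$h(m)=\frac1{1-a}\max_{x}\sum_{S\ni x}h(m-e_S). \tag{2.2}$$

Then $W_x\le1-a$ for every pool.

**Rule B.** Fix an integer $N$ and take $h(m)=N^{|m|}/\prod_Sm_S!$. Then $w_S=m_S/N$ and $W_x=k_x/N$, where $k_x=\sum_{S\ni x}m_S$. The pool is confined to

$$\Omega=\{m:\ k_x(m)\le(1-a)N\text{ for all }x\}.$$

An incomplete row that would take the pool outside $\Omega$ is *blocked*, that is, not added.

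The first $n_0$ rows are reserved for a warm-up, whose outputs are ignored. Put

$$\eta=1-\pi_0,\qquad \gamma=(\pi_0-a)/4,\qquad \zeta=1+\gamma.$$

During the time interval $[0,n_0/2]$, present the reserved rows at the points of a simulated Poisson process of rate 1, stopping if they run out. In addition, each cell $x$ has a clock of rate

$$\kappa(k_x)=\zeta^{\,k_x-(\eta+2\gamma)N}\quad(k_x\ge1),\qquad\kappa(0)=0.$$

When this clock rings, one of the $k_x$ compatible records is removed uniformly at random. After the warm-up the clocks are switched off, and rows $n_0+1,\dots,n$ are processed by Steps 1 and 2.

### 2.4. Selection properties

We use the following conditions.

(1) There is a known $\pi_0>0$ such that $\pi_x\ge\pi_0$ for all $x\in\mathcal X$. The rules use $0<a<\pi_0$.

(2) There is $\mu\in(0,1]$ such that $p(S)\ge\mu$ whenever $g_S>0$.

Condition (1) is the usual positivity condition. Condition (2) plays the role of the lower bound on strata in Condition (5) of [1]. It concerns the sets $S$ rather than single cells, so it allows $K$ to be much larger than $n$.

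**Theorem 1.** *Under Condition (1), for every $n$ and every event $E$, Rule A satisfies*

$$P\{(Z_1,\dots,Z_n)\in E\}\le B\,Q_a^{\otimes n}(E), \tag{2.3}$$

*where*

$$B=\left(\frac{1-a}{\pi_0-a}\right)^{d},\qquad d=\min(F,K).$$

**Theorem 2.** *Assume Conditions (1) and (2), and let $0<\alpha<1$. Put*

$$\ell=\log\frac{3Kn}{\alpha},\qquad N=\left\lceil\frac{80\,\ell}{(\pi_0-a)^2}\right\rceil.$$

*If $6N\ell/(a\pi_0\mu)\le n_0<n$, then Rule B satisfies*

$$d_{\rm TV}\left(\operatorname{law}(Z_{n_0+1},\dots,Z_n),\ Q_a^{\otimes(n-n_0)}\right)\le\alpha. \tag{2.4}$$

**Remark 1.** Suppose that $\pi_0$ is fixed and $n\mu/\log^2(Kn)\to\infty$. We may then take $\alpha=1/n$, let $a\to\pi_0$ slowly, and choose $n_0=o(n)$. This gives $(1-o(1))\pi_0n$ rows whose law is $o(1)$ from i.i.d. No larger yield can be guaranteed, since only about $\pi_0n$ rows are complete when $\pi_x\equiv\pi_0$.

For the lower bounds, let $X=(Y,V)$, where $Y$ is uniform on $\{1,2\}$ and $V$ consists of $q\ge2$ covariates with $J\ge2$ levels each. Let $P_1,P_2$ be the laws of $V$ in the two classes. The population Pearson statistic is

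$$\chi^2(Y,V)=\frac12\sum_v\frac{(P_1(v)-P_2(v))^2}{P_1(v)+P_2(v)}.$$

Dividing it by $\log J^q$ gives the adjusted statistic of [1]. It satisfies $d_{\rm TV}(P_1,P_2)^2\le\chi^2\le d_{\rm TV}(P_1,P_2)$.

**Theorem 3.** *Fix $0<a<\pi_0<1$ and $0<\Delta<1$. There are positive constants $c,C,M_0$, depending only on these numbers, with the following properties. In (i) and (ii), let $M_0\le M\le J^{q-2}\lfloor J/2\rfloor$ be an integer, let $n\le cM/\log M$, and consider all models satisfying Conditions (1) and (2) with $\mu=1/M$.*

*(i) No test of $\chi^2=0$ against $\chi^2\ge\Delta$ has both error probabilities at most $1/3$.*

*(ii) No procedure, whether a selection rule or not, outputs $\lceil CM^{2/3}\rceil$ rows whose law is within total variation $1/10$ of i.i.d. from $p$ in all these models.*

*(iii) Let $J=2$ and $K\ge M_0$. If, for every $n$, some procedure satisfies (2.3) with a constant $B'$ in place of $B$ in all models satisfying Condition (1), then $\log B'\ge cK$.*

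**Remark 2.** Part (iii) shows that the exponent in Theorem 1 has the correct order for binary groups. Part (ii) shows that the conclusion of Remark 1 fails when $n$ is a small multiple of $\mu^{-1}/\log(1/\mu)$.

## 3. Worked example

The following calculation is exact. Let $V=(V_1,V_2)$ be uniform on $\{0,1\}^2$ and independent of a balanced binary response. Class 2 is fully observed. In class 1, the records $(0,?)$ and $(?,0)$ each have $g_S=1/3$. The mechanism is MAR and nonmonotone, with $\pi_0=1/3$. Take $a=1/4$.

**Table 1.** Complete rows of class 1.

| Value of $V$ | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| Probability $\pi_x$ of being complete | 1/3 | 2/3 | 2/3 | 1 |
| Law given $\delta^*=1$ | 1/8 | 2/8 | 2/8 | 3/8 |
| Equilibrium probability of keeping a complete row | 3/4 | 3/8 | 3/8 | 1/4 |
| Law of the kept rows in equilibrium | 1/4 | 1/4 | 1/4 | 1/4 |

This mechanism lies outside the assumption of [1]. With stratification on $Y$, the adjusted statistic of [1] converges to $1/(30\log4)$, although the group is inactive.

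For Rule A, the recursion gives $h(m)=(4/3)^{|m|}\binom{|m|}{m_1}$. The proof of Theorem 1 shows that (2.3) holds with the constant

$$\sum_mh(m)3^{-|m|}=\sum_{k\ge0}(8/9)^k=9.$$

Thus a permutation test of level $\alpha/9$, applied to the kept rows, has level at most $\alpha$ for every $n$.

## 4. Application to group screening

Let there be $G$ groups, and let $\mathcal D$ be the set of active groups. Run a selection rule separately for each group, and now let $K$ and $d$ denote maxima over the groups. A marginal screening method decides on each group from that group's sample and returns a set $\widehat{\mathcal D}$. Let $\epsilon_l(n)$ be its probability of a wrong decision on group $l$ when the input has law $Q_a^{\otimes n}$. A union bound gives the following.

**Corollary 1.** *If every group satisfies the conditions of Theorem 1, or respectively Theorem 2, then*

$$P(\widehat{\mathcal D}\ne\mathcal D)\le B\sum_l\epsilon_l(n)\ \ \text{for Rule A},\qquad P(\widehat{\mathcal D}\ne\mathcal D)\le\sum_l\{\epsilon_l(n-n_0)+\alpha\}\ \ \text{for Rule B}.$$

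*The same sums restricted to $l\in\mathcal D$ bound the probability $P(\mathcal D\not\subseteq\widehat{\mathcal D})$ that sure screening fails.*

For an explicit rate, we use [21, Theorem 1.2]. For fixed $\Delta$ and $t\ge1$, two distributions on $K$ points can be tested for equality against total variation distance at least $\Delta$, with error at most $e^{-t}$, from $O(K^{2/3}t^{1/3}+t)$ draws of each. For a balanced binary response, a binomial tail bound then gives a test of $\chi^2=0$ against $\chi^2\ge\Delta$ with error at most $e^{-t}$ under $Q_a^{\otimes n}$, whenever

$$n\ge C_{a,\Delta}\,(K^{2/3}t^{1/3}+t). \tag{4.1}$$

Taking $a=\pi_0/2$ in Corollary 1 yields the next result.

**Corollary 2.** *Let $Y$ be balanced and binary. Suppose that inactive groups have $\chi^2=0$, that active groups have $\chi^2\ge\Delta$, and that all groups satisfy Condition (1). Put $t=\log(3G/\alpha)$, and let $C$ be large in terms of $\pi_0$ and $\Delta$. The set $\mathcal D$ can be recovered exactly, with probability at least $1-\alpha$, in either of the following cases:*

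*(a) $n\ge C\{K^{2/3}(t+d)^{1/3}+t+d\}$;*

*(b) all groups satisfy Condition (2), and $n\ge C\{K^{2/3}t^{1/3}+\mu^{-1}(t+\log(Kn))^2\}$.*

When $\log G\ge d$, case (a) has the same order as the complete-data bound (4.1). In the ultrahigh-dimensional range, an arbitrary MAR mechanism with fixed $\pi_0$ therefore changes this bound only by a constant factor.

## 5. Conclusions

For categorical data with a known positivity bound, deleting further rows can turn MAR into MCAR. Rule A does so up to a constant factor on every event. Under Condition (2), Rule B does so up to a small total variation error, with an asymptotically optimal yield. Complete-data methods can then be applied without modification.

Some limitations remain. The fully observed variables that drive the missingness must be included in $X$, and we do not select them. Evaluating the recursion (2.2) may take exponential time, whereas Rule B needs a number of operations polynomial in $n$ and $K$. Logarithmic factors separate Theorem 2 from Theorem 3(ii). Finally, the rules discard data, so a tailored estimator of a particular parameter can be more efficient. We have not run simulations.

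## Supplementary

Only records with $g_S>0$ can enter the pool, so we omit all other coordinates. Write $g^m=\prod_Sg_S^{m_S}$, and let $\nu(m)$ be a positive constant multiple of $h(m)g^m$. For Rule A, let $\Omega$ be the set of all pools. For both rules, $\Omega$ is closed under removing records.

For $m,m'\in\Omega$, let $A_z(m,m')$ be the probability that a row is not blocked, has output $z$, and changes the pool from $m$ to $m'$. Measures on $\Omega$ are treated as row vectors.

**Lemma 1.** Under Condition (1), $\nu A_z\le Q_a(z)\nu$ on $\Omega$ for every $z\in\mathcal X\cup\{*\}$. Equality holds for Rule A.

*Proof.* The definition of $w_S$ gives

$$\nu(m)w_S(m)=g_S\,\nu(m-e_S). \tag{S1}$$

Fix the final pool $m'$. Suppose that a complete row $x$ removes $S_1,\dots,S_j$ in this order, so that it starts from $m'+e_{S_1}+\dots+e_{S_j}$. Applying (S1) $j$ times, the total weight of this history before the stopping decision is

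$$p_x\pi_x\,g_{S_1}\cdots g_{S_j}\,\nu(m'). \tag{S2}$$

Sum (S2) over all finite words in the records containing $x$, including the empty word. By (2.1), the result is

$$p_x\pi_x\,\nu(m')\sum_{j\ge0}(1-\pi_x)^j=p_x\nu(m').$$

Omitting the words that start outside $\Omega$ can only decrease this sum. Keeping the row has probability $a$, which proves the claim for $z=x$.

Discarded complete rows contribute at most $\nu(m')\sum_xp_x(1-a-W_x(m'))$. By (S1), incomplete rows contribute

$$\sum_Sg_Sp(S)\nu(m'-e_S)=\nu(m')\sum_Sp(S)w_S(m')=\nu(m')\sum_xp_xW_x(m').$$

The two contributions sum to at most $(1-a)\nu(m')$. For Rule A, no word is omitted. ∎

**Proof of Theorem 1.** Take $\nu(m)=h(m)g^m$, so that $\nu(0)=1$. The point mass at the empty pool is then bounded by $\nu$. By Lemma 1,

$$P(Z_1=z_1,\dots,Z_n=z_n)\le\nu A_{z_1}\cdots A_{z_n}\mathbf 1=\nu(\Omega)\prod_iQ_a(z_i).$$

It remains to bound $\nu(\Omega)$. By (2.2),

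$$\nu(m)=\frac1{1-a}\max_x\sum_{S\ni x}g_S\,\nu(m-e_S).$$

Induction gives $\nu(m)\le\{\eta/(1-a)\}^{|m|}$. Summing over the $F$ coordinates gives $\nu(\Omega)\le\{(1-a)/(\pi_0-a)\}^F$.

For the exponent $K$, let $\tilde h(m)$ be the coefficient of $y^m$ in

$$\prod_x\Big(1-\frac1{1-a}\sum_{S\ni x}y_S\Big)^{-1}.$$

Cancelling one factor leaves a series with nonnegative coefficients. Hence $(1-a)\tilde h(m)\ge\sum_{S\ni x}\tilde h(m-e_S)$ for every $x$. Since $\tilde h(0)=1$, induction gives $h\le\tilde h$. Evaluating the series at $y=g$ gives

$$\nu(\Omega)\le\prod_x\frac{1-a}{\pi_x-a}\le\left(\frac{1-a}{\pi_0-a}\right)^K.\qquad∎$$

For Lemmas 2 and 3, assume the conditions of Theorem 2. Normalize $\nu$ to be the product of Poisson laws with means $Ng_S$. Put $T=n_0/2$ and $\varepsilon=\zeta^{-\gamma N}$. We have $\gamma\le1/4$, $N\ge5\ell/\gamma^2$ and $\log\zeta\ge\gamma/(1+\gamma)$. Therefore

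$$\gamma N\ge2,\qquad\varepsilon\le e^{-4\ell}.$$

Call a cell *full* if $k_x>(1-a)N-1$. Since $1-a=\eta+4\gamma$, a full cell has $k_x\ge(\eta+3\gamma)N$. A row can be blocked only if some cell is full. For now, give the warm-up an unlimited supply of rows, independent of rows $n_0+1,\dots,n$.

**Lemma 2.** The $\nu$-probability that some cell is full is at most $K\varepsilon$. The expected number of rows blocked during the warm-up is at most $(T+1)K\varepsilon$.

*Proof.* Under $\nu$, the count $k_x$ is Poisson with mean at most $\eta N$. Hence

$$E\zeta^{k_x}\le e^{\gamma\eta N}\le\zeta^{(\eta+\gamma)N}.$$

Markov's inequality and a union bound prove the first claim.

Between two rows, the counts can only decrease. A full cell stops being full at its first deletion, and its clock has rate at least $1/\varepsilon$. Given the past up to one row, a specified cell is therefore full at the next row with probability at most $\varepsilon$. Sum this bound over the cells and over the gaps between rows that begin by time $T$. The expected number of such gaps is $T+1$. ∎

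**Lemma 3.** Let $\rho_t$ be the law of the pool at time $t$ of the warm-up, and let $H(t)$ be its relative entropy with respect to $\nu$. Then

$$H(T)\le\frac N\mu\,e^{-a\pi_0\mu T/N}+(T+1)(N+1)K\varepsilon.$$

*Proof.* The set $\Omega$ is finite. For $t>0$, the density $f=\rho_t/\nu$ is positive on $\Omega$ and zero outside it. Put $\Psi(u,v)=u\log(u/v)-u+v\ge0$, with $\Psi(0,v)=v$. The inequality of [18], applied to independent Poisson variables with means $Ng_S$, states that

$$H(t)\le\sum_SNg_S\sum_m\nu(m)\,\Psi\big(f(m+e_S),f(m)\big). \tag{S3}$$

It extends to our nonnegative $f$ by adding a positive constant and letting the constant tend to zero.

Let $\Phi(m,m')$ be $\nu(m)$ times the transition rate from $m$ to $m'$. We include complete rows that leave the pool unchanged, and we exclude blocked rows. We also add formal transitions from $m'+e_S\notin\Omega$ to $m'\in\Omega$, with the weight that (S2) assigns to removing $S$ and then keeping the row. These transitions carry no probability, because $f=0$ outside $\Omega$. For every $m\in\Omega$ and every $S$, we now have

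$$\Phi(m+e_S,m)\ge a\,g_S\,\nu(m)\sum_{x\in S}p_x\pi_x\ge a\pi_0\mu\,g_S\,\nu(m). \tag{S4}$$

Differentiate $H$ and use $u\log(v/u)=-\Psi(u,v)+v-u$. This gives

$$H'=-\sum_{m,m'}\Phi(m,m')\Psi\big(f(m),f(m')\big)+\sum_{m\in\Omega}f(m)\{\operatorname{in}(m)-\operatorname{out}(m)\}, \tag{S5}$$

where $\operatorname{in}(m)$ and $\operatorname{out}(m)$ are the total $\Phi$-weights entering and leaving $m$. By (S3) and (S4), the first term is at most $-a\pi_0\mu H/N$.

We bound the second term separately for rows and for clocks. The proof of Lemma 1 sums over all words, so it also covers the formal transitions. Rows therefore contribute at most $\nu(m)$ to $\operatorname{in}(m)$. They contribute $\nu(m)(1-b(m))$ to $\operatorname{out}(m)$, where $b(m)$ is the blocking probability.

Next consider the clock of cell $x$, and put $k=k_x(m)$. Since $\nu(m+e_S)(m_S+1)=Ng_S\nu(m)$, this clock contributes at most

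$$\nu(m)\left\{\kappa(k+1)\frac{\eta N}{k+1}-\kappa(k)\right\}$$

to $\operatorname{in}(m)-\operatorname{out}(m)$. If $k+1\ge(\eta+\gamma)N$, this is nonpositive, because $k\ge1$ and $\zeta\eta\le\eta+\gamma$. Otherwise $\kappa(k+1)\le\varepsilon$, and the contribution is at most $N\varepsilon\,\nu(m)$. Thus

$$H'(t)\le-\frac{a\pi_0\mu}{N}H(t)+KN\varepsilon+\sum_m\rho_t(m)b(m).$$

By Lemma 2, the last term has integral at most $(T+1)K\varepsilon$ over $[0,T]$. Finally, $\sum_Sg_Sp(S)\le1$, so

$$H(0)=-\log\nu(0)=N\sum_Sg_S\le N/\mu.$$

Gronwall's inequality completes the proof. ∎

**Proof of Theorem 2.** The assumptions imply that $N/\mu$, $N+1$ and $T+1$ are at most $n$, and that $a\pi_0\mu T/N\ge3\ell$. By Lemma 3,

$$H(T)\le ne^{-3\ell}+Kn^2e^{-4\ell}\le2e^{-2\ell}.$$

By Pinsker's inequality, the measure $\rho^\circ=\min(\rho_T,\nu)$ has mass at least $1-e^{-\ell}$.

Consider the measure on output sequences that gives weight $\rho^\circ A_{z_1}\cdots A_{z_{n-n_0}}\mathbf 1$ to $(z_1,\dots,z_{n-n_0})$. It is bounded by the actual output law. By Lemma 1, it is also bounded by $Q_a^{\otimes(n-n_0)}$.

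At each step, the surviving measure on pools is bounded by $\nu$. By Lemma 2, it loses at most $K\varepsilon$ of its mass through blocking. The two output laws therefore share mass at least $1-e^{-\ell}-nK\varepsilon$.

The warm-up needs more than $n_0=2T$ rows with probability at most $e^{-T/3}\le e^{-\ell}$. Hence the total variation distance is at most $3e^{-\ell}\le\alpha$. ∎

We now construct the models for Theorem 3. A *block* fixes $V_3,\dots,V_q$ and a pair of levels, written $0,1$, for each of $V_1$ and $V_2$. Choose $M$ blocks such that blocks with the same $V_3,\dots,V_q$ use disjoint pairs for each of $V_1$ and $V_2$.

Within a block, give both classes the weights $1,\ 1-2u,\ 1$ on the values $00,\ 01,\ 11$. In class 1, erase $V_2$ with probability $u$ when $V_1=0$. In class 2, erase $V_1$ with probability $u$ when $V_2=1$. The weights of the observed records are as follows.

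| Record | 00 | 01 | 11 | Incomplete |
|---|---|---|---|---|
| Class 1 | $1-u$ | $(1-u)(1-2u)$ | $1$ | $2u(1-u)$ on $(0,?)$ |
| Class 2 | $1$ | $(1-u)(1-2u)$ | $1-u$ | $2u(1-u)$ on $(?,1)$ |

Regard this array as a vector $\theta_+(u)\in\mathbb R^{12}$, with six possible records in each class. Define $\theta_-(u)$ by exchanging the levels 0 and 1. For $0\le u\le u_0:=\min(\eta,1/2)$, both vectors describe valid blocks with $P_1=P_2$.

At $u=1$, the same polynomials give vectors $\theta^\pm=\theta_\pm(1)$. These describe fully observed blocks in which one class lies at $00$ and the other at $11$. Their average $\bar\theta$ again has $P_1=P_2$.

Let $\mathcal N=\{\theta_\pm(u):0\le u\le u_0\}\cup\{\bar\theta\}$, and let $|\theta|$ denote the total weight of either class. On $\mathcal N$ we have $1\le|\theta|\le3$. Define

$$\mathcal L\varphi=\tfrac12\varphi(\theta^+)+\tfrac12\varphi(\theta^-)-\varphi(\bar\theta).$$

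This functional vanishes on affine functions.

**Lemma 4.** For $0<\epsilon<1/4$, there is $\beta\in(0,1/4]$, depending only on $\epsilon$ and $\pi_0$, with the following property. Let $D\ge2$ be an integer, let $s>0$, and put $\lambda=\beta s$. There is a finitely supported signed measure $\sigma$ on $\{r\theta:s\le r\le sD^2,\ \theta\in\mathcal N\}$ such that

$$\int\varphi\,d\sigma=\mathcal L[\varphi(\lambda\,\cdot)]\quad\text{for all polynomials of degree at most }D,$$

and

$$\int|\theta|\,d|\sigma|\le\epsilon\lambda,\qquad\|\sigma\|\le\epsilon.$$

*Proof.* If $\varphi$ has degree at most $k$, then $\varphi(\theta_\pm(u))$ has degree at most $2k$ in $u$. Extrapolate to $u=1$ from $2k+1$ equally spaced points of $[0,u_0]$. The absolute values of the Lagrange weights sum to at most

$$\frac{(2k/u_0)^{2k}\,2^{2k}}{(2k)!}\le(2e/u_0)^{2k}.$$

Hence there is a signed measure $\tau_k$ on $\mathcal N$ that represents $\mathcal L$ on polynomials of degree at most $k$. It satisfies $\|\tau_k\|\le R^k$, where $R=(2e/u_0)^2+1$.

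Let $L_j(y)=\sum_ic_{ji}y^i$ be the Lagrange basis for the nodes $1,4,\dots,D^2$. We have

$$|L_j(0)|=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le2,\qquad L_j(y)=L_j(0)\prod_{i\ne j}(1-y/i^2).$$

Thus $|c_{ji}|\le2\prod_{r\ge1}(1+r^{-2})<8$. Interpolating monomials gives $\sum_jc_{ji}\,j^{2i'}=I(i=i')$ for $0\le i,i'<D$.

Let $\tau_{kj}$ be the image of $\tau_k$ under $\theta\mapsto sj^2\theta$, and put

$$\sigma=\sum_{k=2}^D\beta^k\sum_{j=1}^Dc_{j,k-2}\,j^{-4}\,\tau_{kj}.$$

Suppose that $\varphi$ is homogeneous of degree $i$ with $2\le i\le D$. After summing over $j$, only the term $k=i$ survives, so $\int\varphi\,d\sigma=\lambda^i\mathcal L\varphi$. For affine $\varphi$, both sides of the required identity vanish.

If $\beta R\le1/2$, then

$$\int|\theta|\,d|\sigma|\le24s\sum_jj^{-2}\sum_{k\ge2}(\beta R)^k\le80\beta R^2\lambda.$$

Take $\beta=\epsilon/(80R^2)$. The bound on $\|\sigma\|$ follows because $|\theta|\ge\lambda$ on the support of $\sigma$. ∎

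**Lemma 5.** There is $c_1>0$, depending only on $\pi_0$ and $\Delta$, with the following property. Let $D\ge2$ and $n\le c_1M/D$. Consider the models supported on the $M$ blocks that satisfy Conditions (1) and (2) with $\mu=1/M$. For every test of $\chi^2=0$ against $\chi^2\ge\Delta$, the two worst-case error probabilities sum to at least

$$(1-e^{-D})^M-6e^{-c_1M/D^4}.$$

*Proof.* Apply Lemma 4 with $\epsilon=(1-\Delta)/4$ and $s=1/(12e^2D)$. Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\sigma$, which have equal mass. Define two priors for a block by

$$\Pi_0\propto\delta_{\lambda\bar\theta}+\sigma^+,\qquad\Pi_1\propto\tfrac12\delta_{\lambda\theta^+}+\tfrac12\delta_{\lambda\theta^-}+\sigma^-.$$

Their moments agree up to degree $D$. Draw the blocks independently from one of these priors. Then observe independent Poisson counts whose means are the record weights.

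Every atom of the priors satisfies $2\|\theta\|_1\le D/e^2$. Expand the Poisson probabilities as power series in $\theta$. Summed over all count vectors, the terms of degree $k$ have absolute value at most $(2\|\theta\|_1)^k/k!$. The terms with $k\le D$ cancel between the two priors. The two mixtures for one block are therefore within total variation

$$\sum_{k>D}\frac{(D/e^2)^k}{k!}\le\sum_{k>D}e^{-k}\le e^{-D}.$$

For $M$ blocks, the two mixtures share mass at least $(1-e^{-D})^M$.

Call a block *heavy* if it comes from $\sigma^+$ or $\sigma^-$. Consider the event that at most $2\epsilon M$ blocks are heavy and that their total weight in each class is at most $2\epsilon\lambda M$. Each block has weight at most $3sD^2$. By Lemma 4 and Hoeffding's inequality, the event fails with probability at most $2e^{-c_1M/D^4}$, if $c_1$ is small enough.

On this event, the total weight $\Lambda$ of either class lies between $(1-2\epsilon)\lambda M$ and $(1+2\epsilon)\lambda M$. Dividing all weights by $2\Lambda$ gives a MAR model with a balanced response. We check its properties.

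- Within each class the incomplete records are disjoint, so $\pi_x\ge1-u_0\ge\pi_0$.
- Every record with $g_S>0$ has $p(S)\ge s/(2\Lambda)\ge1/(4\beta M)\ge1/M$.
- Under $\Pi_0$, we have $\chi^2=0$.
- Under $\Pi_1$, each block that is not heavy contributes $\lambda/\Lambda$ to $\chi^2$. Hence $\chi^2\ge(1-2\epsilon)/(1+2\epsilon)\ge\Delta$.

The total Poisson count has mean $2\Lambda\ge\lambda M\ge2n$, if $c_1$ is small enough. It is therefore at least $n$, except with probability $e^{-\lambda M/8}\le e^{-c_1M/D^4}$. Given the parameters and this count, the records in random order are i.i.d. from the model.

Apply the given test to the first $n$ of these records. Under each prior, its error probability is at most its worst-case error plus $3e^{-c_1M/D^4}$. The two errors sum to at least the shared mass, which proves the lemma. ∎

**Proof of Theorem 3.** For (i), take $D=\lceil\log(100M)\rceil$ in Lemma 5. The lower bound is then $0.99-o(1)$, which exceeds $2/3$ for large $M$.

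For (ii), note that the models in Lemma 5 are supported on $4M$ known values of $V$. By [21, Theorem 1.2], $\lceil CM^{2/3}\rceil$ i.i.d. full rows permit a test with both errors at most $1/5$. A procedure as in (ii) would give a test with both errors at most $3/10$. This contradicts Lemma 5 with the same $D$.

For (iii), take $M=2^{q-2}=K/8$ and $n=\lfloor c_1M/D\rfloor$, where $D$ is a constant to be chosen. For large $M$, condition (4.1) holds with $t=c_2M/D^3$, where $c_2>0$ does not depend on $D$. Applying the resulting test to the output of the procedure gives both errors at most $B'e^{-t}$. By Lemma 5,

$$2B'e^{-c_2M/D^3}\ge e^{-2Me^{-D}}-6e^{-c_1M/D^4}.$$

Choose $D$ so that $4e^{-D}\le\min(c_1/D^4,\ c_2/D^3)$. For large $M$, the right side is at least $\frac12e^{-2Me^{-D}}$. Hence $B'\ge\frac14e^{2Me^{-D}}$, which gives $\log B'\ge cK$. ∎
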